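# On the Physical Dependence of High-Dimensional Binary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for a high-dimensional generalized binary vector autoregression relies on physical dependence measures that decay uniformly in the dimension. Existing bounds use only the absolute values of the coefficients, although the autocovariances are governed by the signed coefficient matrix $\mathcal A$. This paper determines how much the signs help. Suppose that $|\mathcal A^h|_\infty\le\lambda<1$ for some $h\ge2$, and that each row of $\mathcal A$ has at most $s\le\infty$ nonzero entries. We give a causal representation whose coupling rate is at most $Ct^{-h/(h-1)}\exp(-ct/s^{h-1})$ in every dimension. For $s$ above a constant, no causal representation improves this rate except in the constants, even when $\mathcal A^h=0$. Dimension-free geometric moment contraction therefore holds under sparsity and fails without it. A dimension-free concentration inequality holds in both cases.

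## 1 Introduction

Limit theory for high-dimensional time series is often built on the physical dependence measure of Wu (2005). One writes the observations as a function of i.i.d. inputs and measures the effect of resampling a distant input. When this effect decays fast enough, uniformly in the dimension, concentration inequalities and Gaussian approximations follow; see Zhang and Wu (2017).

Dai and Zhang (2025) take this route for the generalized binary vector autoregressive (gbVAR) process of Jentsch and Reichmann (2022). The model involves a signed coefficient matrix $\mathcal A$ and a counterpart matrix $\mathcal A_{|\cdot|}$ of absolute values. The Yule–Walker equations involve $\mathcal A$. The dependence bound of Dai and Zhang involves only $\mathcal A_{|\cdot|}$: they prove geometric moment contraction (GMC) when its row sums stay below one. The two matrices can behave very differently. One can have $\mathcal A^2=0$, so that the autocovariances vanish from lag two on, while the powers of $\mathcal A_{|\cdot|}$ decay arbitrarily slowly.

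This raises the following question. *If the powers of $\mathcal A$ decay uniformly in the dimension, can the inputs be chosen so that the physical dependence does too, and at what rate?*

This paper answers the question up to constants. If $|\mathcal A^h|_\infty\le\lambda<1$ with $h\ge2$, and rows have at most $s$ nonzero entries, the best dimension-free coupling rate has the form
$$
t^{-h/(h-1)}\exp\{-\Theta(t/s^{h-1})\}.\tag{1}
$$
Thus in sparse models, cancellation between signs yields GMC with no lower bound on the weight of the innovations. Without sparsity, the condition of Dai and Zhang, which is the case $h=1$, is the only condition in this family that yields GMC. Already for $h=2$ the optimal rate is $t^{-2}$. The exponent in (1) always exceeds one, so the rate is summable and gives sub-Gaussian concentration for Lipschitz statistics of the whole vector.

Section 2 reviews related work. Section 3 introduces the model and its causal representations. Section 4 presents the upper and lower bounds and their consequences, and Section 5 concludes. All proofs are in the appendices.

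**Frequently used notations:** For a matrix, $|\cdot|_\infty$ is the largest absolute row sum and $|\cdot|_{\max}$ is the largest absolute entry. For a random variable, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $a_+=a\vee0$ and $a_-=(-a)\vee0$. These operations, absolute values and inequalities act entrywise on vectors. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $h$ and $\lambda$ and may change from line to line.

## 2 Related literature

**Binary autoregressions.** The closest result is the GMC proposition of Dai and Zhang (2025) described above. Katselis, Beck and Srikant (2016) prove an $O(\log d)$ mixing time for the closely related Bernoulli autoregressive process. Both bounds require the innovation weights to stay away from zero, and neither benefits from negative coefficients.

**Voter models.** A gbVAR(1) process is a synchronous voter model with signs and noise. Cox, Peres and Steif (2016) study cutoff for the unsigned noisy model. Ergodicity of signed models is studied by Matloff (1977), Gantert, Löwe and Steif (2005), and Andjel, Maillard and Mountford (2007). Li et al. (2011) analyze the means of the synchronous signed model. From this literature we borrow the duplication of each site by a sign and the duality with coalescing walks. The negative correlation in Lemma 1 is an analogue of an inequality of Arratia (1981). Our disagreement process resembles the two-type annihilating systems of Bramson and Lebowitz (1991), but it lives on an arbitrary weighted network.

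**Choice of causal representation.** Physical dependence and GMC (Wu and Shao, 2004) are properties of a representation and not only of the law of a process. Doukhan and Truquet (2026) give uniformly ergodic autoregressions whose natural innovations cannot serve as inputs. Heinrichs (2026) discusses the relation with mixing conditions. To our knowledge, the best dimension-free rate over all representations has not previously been determined for this model. Our lower bound uses the unique-neighbor idea from expander codes (Sipser and Spielman, 1996).

## 3 gbVAR model and its causal representations

Let $\mathcal A=(\alpha_{kl})$ be a real $d\times d$ matrix with $|\mathcal A|_\infty\le1$. Put
$$
\mathcal A_{|\cdot|}=(|\alpha_{kl}|),\qquad \mathcal A^{(-)}=((\alpha_{kl})_-),\qquad \beta_k=1-\sum_l|\alpha_{kl}|,\qquad\mathcal B=\mathrm{diag}(\beta_k).
$$
The innovations $e_t\in\{0,1\}^d$ are i.i.d. over time, with an arbitrary joint law across coordinates.

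**Definition 1 (gbVAR(1) process).** Given the past and the new innovation $e_t$, the coordinates of $X_t\in\{0,1\}^d$ are chosen independently. Coordinate $k$ equals $X_{t-1,l}$ with probability $(\alpha_{kl})_+$, equals $1-X_{t-1,l}$ with probability $(\alpha_{kl})_-$, and equals $e_{t,k}$ with probability $\beta_k$.

We allow $\beta_k=0$, so stacked gbVAR($p$) processes are included. The autocovariances of a stationary version satisfy $\Sigma^{(j)}=\mathcal A^j\Sigma^{(0)}$.

**Definition 2 (Causal representation).** A causal representation consists of i.i.d. random elements $\varepsilon_t$ and a measurable function $g$ such that $X_t=g(\ldots,\varepsilon_{t-1},\varepsilon_t)$, $t\in\mathbb Z$, has the law of the stationary process. Let $X_{t,\{0\}}$ be obtained by resampling $\varepsilon_0$, and $X_t^*$ by resampling all $\varepsilon_j$ with $j\le0$. For $q\ge1$ and $\rho\in(0,1)$, define
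$$
\kappa_t=\max_k\mathbb P(X_{t,k}\ne X^*_{t,k}),\qquad
\delta_{t,q,k}=\|X_{t,k}-X_{t,\{0\},k}\|_q,\qquad
\|X_\cdot\|_{q,\rho}=\max_k\sup_{j\ge0}\rho^{-j}\sum_{t\ge j}\delta_{t,q,k}.
$$

We call $\kappa_t$ the coupling rate. The last quantity is the uniform dependence adjusted moment used by Dai and Zhang, and GMC means that it is finite. Since the data are binary, $\delta_{t,q,k}^q=\delta_{t,1,k}$. Resampling the inputs one at a time and using martingale convergence gives
$$
\|X_{t,k}-X^*_{t,k}\|_q\le\sum_{j\ge t}\delta_{j,q,k}.\tag{2}
$$

The usual representation takes as inputs the innovations and the random choices in Definition 1. Its coupling rate does not benefit from the signs.

**Example 1 (Signed ring).** For $d\ge3$, with indices modulo $d$, let
$$
\alpha_{k,k+1}=\alpha_{kk}=-\alpha_{k,k-1}=(1-\beta)/3,\qquad 0<\beta<1,
$$
and let the innovations be fair. Since $(z+1-z^{-1})^2=z^2+2z-1-2z^{-1}+z^{-2}$, we have $|\mathcal A^2|_\infty\le7/9$ for all $d$ and $\beta$. In the usual representation, $X_{t,k}$ is a copy or complement of a coordinate of $X_0$ with probability $(1-\beta)^t$. Hence $\kappa_t=(1-\beta)^t/2$, which decays arbitrarily slowly as $\beta\to0$.

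### 3.1 The threshold representation

We use instead two standard devices: common uniform thresholds, and coupling from the past (Propp and Wilson, 1996).

**Algorithm 1 (Threshold representation).**

1. Let $\varepsilon_t=(e_t,U_t)$, where the $U_{t,k}$ are independent uniform variables on $(0,1)$, independent of the innovations.
2. Define a random map on $\{0,1\}^d$ by
$$\Phi_t(x)_k=\mathbb 1\{U_{t,k}\le(\mathcal Ax+\mathcal A^{(-)}\mathbf 1+\mathcal Be_t)_k\}.$$
3. Output $X_t=\lim_{j\to\infty}\Phi_t\circ\cdots\circ\Phi_{t-j}(0)$.

The map $\Phi_t$ realizes the transition in Definition 1. Put $X_t^x=\Phi_t\circ\cdots\circ\Phi_1(x)$ and
$$
u_t=\max_{x,x'}\max_k\mathbb P(X^x_{t,k}\ne X^{x'}_{t,k}).
$$

**Proposition 1.** *We always have $u_t\ge|\mathcal A^t|_\infty$. If $|\mathcal A^h|_\infty\le\lambda<1$ for some $h\ge1$, then*
$$u_t\le\frac{4h}{(1-\lambda)^2\,t}.$$
*Hence $u_t\to0$ if and only if $\det(I-\mathcal Az)\ne0$ for all $|z|\le1$. In that case the stationary law is unique, and Algorithm 1 is a causal representation with $\kappa_t\le u_t$ and $\delta_{t,q,k}\le u_t^{1/q}$.*

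This bound has explicit constants but is not summable. The next section finds the correct order.

## 4 Asymptotic analysis of the dependence measures

Fix an integer $h\ge2$, a number $\lambda\in[0,1)$, and $s\in\{1,2,\ldots\}\cup\{\infty\}$.

**Assumptions:**

- **A1.** $|\mathcal A^h|_\infty\le\lambda$.
- **A2.** Each row of $\mathcal A$ has at most $s$ nonzero entries.

Let $\mathcal C(h,\lambda,s)$ be the class of stationary gbVAR(1) processes, of all dimensions, that satisfy A1 and A2. When $s=\infty$, A2 is void and $t/s^{h-1}$ is read as zero.

### 4.1 The optimal coupling rate

**Theorem 1.** *For every process in $\mathcal C(h,\lambda,s)$ and every $t\ge1$,*
$$
u_t\le C\,t^{-h/(h-1)}\exp(-ct/s^{h-1}).
$$

**Theorem 2.** *There are constants $s_0,c,C$, depending only on $h$, with the following property. For every $T\ge1$ and $s_0\le s\le\infty$, there is a process in $\mathcal C(h,0,s)$ for which every causal representation satisfies*
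$$
\kappa_T\ge c\,T^{-h/(h-1)}\exp(-CT/s^{h-1}).
$$
*This process has independent fair innovations and positive definite $\mathcal B$. When $s=\infty$, its dimension satisfies $\log d\le CT^{2-1/(h-1)}\log(2T)$.*

Together the theorems prove (1) for $s\ge s_0$. In particular,
$$
\sup_{\mathcal C(h,\lambda,\infty)}\ \inf_{\text{representations}}\ \kappa_t\ \asymp\ t^{-h/(h-1)}.
$$
Algorithm 1 attains these rates without reference to $h$, $\lambda$ or $s$. The example in Theorem 2 must depend on $T$, because the rate for a fixed finite chain is eventually geometric.

**Remark 1.** The exponent has a simple heuristic explanation. Two coupled copies disagree on a set of coordinates of some density $\theta$, and each disagreement carries a sign. Suppose that each coordinate reads about $\Delta$ others. Unrelated disagreements then cancel at rate about $\Delta\theta$. The cancellation promised by A1 requires a disagreement to travel along a second path for $h-1$ steps, which has probability about $\Delta^{1-h}$. The sum of the two rates is smallest near $\Delta=\theta^{-1/h}$, where it has order $\theta^{1-1/h}$. Sparsity imposes $\Delta\le s$.

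**Corollary 1 (Geometric moment contraction).** *Let $q\ge1$.*

1. *If $s<\infty$ and $\rho=\exp\{-c/(qs^{h-1})\}$, then under Algorithm 1, $\|X_\cdot\|_{q,\rho}$ is bounded on $\mathcal C(h,\lambda,s)$ by a constant depending only on $h,\lambda,s,q$.*
2. *If $s\ge s_0$ and $\rho<\exp\{-C/(qs^{h-1})\}$, then $\|X_\cdot\|_{q,\rho}$ is unbounded on $\mathcal C(h,0,s)$, however the representations are chosen. For $s=\infty$ this covers every $\rho<1$.*
3. *For each $\rho<1$ there is $c_\rho>0$ such that, for all large $d$, some $d$-dimensional process with $\mathcal A^2=0$ has $\|X_\cdot\|_{q,\rho}\ge d^{c_\rho/\log\log d}$ in every representation.*
4. *Algorithm 1 gives $\delta_{t,q,k}\le Ct^{-h/(q(h-1))}$ on $\mathcal C(h,\lambda,\infty)$. No choice of representations gives a bound $o(t^{-h/(q(h-1))})$ uniformly over this class and over $k$.*

Dai and Zhang assume bounded row sparsity for their estimation theory. Under that assumption, part 1 shows that their GMC condition follows from A1 alone. In Example 1 it holds uniformly in $d$ and $\beta$.

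### 4.2 Hoeffding-type inequality under dependence

Theorem 1 gives $\sum_{t\ge0}u_t\le C$ without sparsity. The coupling method for concentration (Chazottes et al., 2007) then yields the following.

**Corollary 2.** *Assume A1. Suppose that*
$$|F(x_1,\ldots,x_n)-F(x'_1,\ldots,x'_n)|\le\sum_{t,k}\gamma_{t,k}|x_{t,k}-x'_{t,k}|$$
*with $\gamma_{t,k}\ge0$, and put $\gamma_t=\sum_k\gamma_{t,k}$. Then for all $y>0$,*
$$
\mathbb P\big(|F(X_1,\ldots,X_n)-\mathbb EF|\ge y\big)\le2\exp\Big(-\frac{cy^2}{\sum_t\gamma_t^2}\Big).
$$

**Remark 2.** Applying this to first and second sample moments gives
$$|\widehat\Sigma^{(j)}-\Sigma^{(j)}|_{\max}=O_{\mathbb P}\big(\sqrt{\log(2d)/n}\big),\qquad j=0,1,$$
uniformly under A1. The corollary also covers statistics of all $d$ coordinates. If $X_t$ records the edges of a dynamic graph, the time average of the triangle density has $\gamma_t=3/n$. It therefore concentrates at rate $n^{-1/2}$ for any number of vertices.

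## 5 Conclusion

The signed coefficient matrix controls the physical dependence of a gbVAR process uniformly in the dimension, provided that the process is driven by common thresholds. The optimal rate is polynomial, with exponent $h/(h-1)$, up to lags of order $s^{h-1}$, and geometric afterwards. We have not optimized the constants or the dimension of the examples in Theorem 2. In particular, the exact growth in $d$ of the best GMC constant remains open.

## Appendix A. Proofs in Section 3

We use the inequality of Harris (1960): two bounded functions of finitely many independent real random variables have nonnegative covariance if both are nondecreasing, or both are nonincreasing, in every variable.

### A.1 The disagreement chain and a monotone majorant

The difference $D_t=X_t^x-X_t^{x'}$ is a Markov chain on $\{0,\pm1\}^d$. Given the past, its coordinates are independent. Coordinate $k$ equals the sign of $(\mathcal AD_{t-1})_k$ with probability $|(\mathcal AD_{t-1})_k|$, and is zero otherwise. Thus
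$$
\mathbb ED_t=\mathcal A\,\mathbb ED_{t-1},\qquad\mathbb E|D_t|\le\mathcal A_{|\cdot|}\mathbb E|D_{t-1}|.\tag{3}
$$
In particular, $\max_k\mathbb E|D_{t,k}|$ is nonincreasing. From now on, allow any random $D_0$ with $\max_k\mathbb E|D_{0,k}|\le\theta$, where $0<\theta\le1$.

Let $\Omega=\{1,\ldots,d\}\times\{+,-\}$. For a function $f$ on $\Omega$, write $f^\pm=f(\cdot,\pm)$. Define a substochastic matrix by
$$
Q((k,\sigma),(l,\sigma))=(\alpha_{kl})_+,\qquad Q((k,\sigma),(l,-\sigma))=(\alpha_{kl})_-.
$$
It satisfies
$$(Qf)^++(Qf)^-=\mathcal A_{|\cdot|}(f^++f^-),\qquad (Qf)^+-(Qf)^-=\mathcal A(f^+-f^-).$$

Using independent uniforms $U_{t,z}$, $z\in\Omega$, set
$$
\eta_0(k,\sigma)=\mathbb 1\{D_{0,k}=\sigma\},\qquad m_t=Q\eta_{t-1},\qquad\eta_t(z)=\mathbb 1\{U_{t,z}\le m_t(z)\}.
$$
Given $\eta_\tau$, all later values of $\eta$ are nonincreasing functions of the later uniforms, so Harris's inequality applies to them. Entrywise,
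$$
\mathbb E(\eta_t^++\eta_t^-)=\mathcal A_{|\cdot|}^t\mathbb E|D_0|\le\theta,\qquad
\mathbb E|(Q^j\eta_t)^+-(Q^j\eta_t)^-|\le|\mathcal A^j|_\infty\theta.\tag{4}
$$

Realize $D_t$ on the same space by setting $D_{t,k}=\sigma$ if $U_{t,(k,\sigma)}\le\sigma(\mathcal AD_{t-1})_k$, and $D_{t,k}=0$ if this holds for neither sign. By induction,
$$\sigma(\mathcal AD_{t-1})_k\le m_t(k,\sigma),\qquad\mathbb 1\{D_{t,k}=\sigma\}\le\eta_t(k,\sigma).$$
Hence $\mathbb E|D_t|\le\mathbb E(m_t^+\vee m_t^-)$.

Fix a horizon $T\ge h$ and a coordinate $k_0$. For a random vector $v$, put $\langle v\rangle_t=(\mathcal A_{|\cdot|}^{T-t}\mathbb Ev)_{k_0}$. Define
$$
w=\langle|D_0|\rangle_0\le\theta,\qquad\Lambda=w-\mathbb E|D_{T,k_0}|.
$$
By (3), $\mathbb E|D_{T,k_0}|\le\langle|D_t|\rangle_t\le\langle m_t^+\vee m_t^-\rangle_t$. Since $\langle m_t^++m_t^-\rangle_t=w$, we obtain
$$
\Lambda\ge\langle m_t^+\wedge m_t^-\rangle_t,\qquad1\le t\le T.\tag{5}
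$$

Finally, let $W^\pm=(Q^h\eta_{T-h})(k_0,\pm)=\mathbb E[m_T(k_0,\pm)\mid\eta_{T-h}]$. When $|\mathcal A^h|_\infty\le\lambda$, (4) gives
$$
\mathbb E(W^++W^-)=w,\qquad\mathbb E(W^+\wedge W^-)\ge(w-\lambda\theta)/2.\tag{6}
$$

### A.2 Proof of Proposition 1

The lower bound follows from (3), because $x-x'$ can be any sign vector.

For the upper bound take $T=h$. By (5), Harris's inequality and (6),
$$
\Lambda\ge\mathbb E[m_h(k_0,+)m_h(k_0,-)]\ge\mathbb E[W^+W^-]\ge(w-\lambda\theta)_+^2/4.
$$
The function $w\mapsto w-(w-\lambda\theta)_+^2/4$ increases on $[0,1]$. Therefore
$$\max_k\mathbb E|D_{h,k}|\le\theta-(1-\lambda)^2\theta^2/4.$$
Taking reciprocals and iterating gives $1/u_{jh}\ge1+j(1-\lambda)^2/4$, which implies the stated bound. The determinant condition is equivalent to $\mathcal A^t\to0$, so the equivalence follows.

The map $\Phi_t\circ\cdots\circ\Phi_{t-j+1}$ is nonconstant with probability at most $2^dd\,u_j$, which tends to zero. Once it is constant, increasing $j$ does not change it. The limit in Algorithm 1 therefore exists almost surely and satisfies $X_t=\Phi_t(X_{t-1})$, and every initial law converges to its law. The bounds on $\kappa_t$ and $\delta_{t,q,k}$ follow by conditioning on the two states at time zero. ∎

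## Appendix B. Proofs of main theorems in Section 4

### B.1 Proof of Theorem 1

We keep the notation of A.1. For an integer $R\ge1$, put
$$
b=\max_{T-h<t<T}\ \sum_\pm\big\langle m_t^\pm\,\mathbb 1\{m_t^\pm\le1/R\}\big\rangle_t.
$$
If $w\le(1+\lambda)\theta/2$, then $\mathbb E|D_{T,k_0}|\le w$ already gives (8) and (9) below. So suppose that $w>(1+\lambda)\theta/2$. Lemma 2 then yields
$$
2^{h-1}b\le\frac{(1-\lambda)\theta}8\quad\Longrightarrow\quad\Lambda\ge\frac{(1-\lambda)^2\theta}{64\,(2R)^{h-1}}.\tag{7}
$$

*Polynomial decay.* Choose integers $J,H\ge1$, depending only on $h$ and $\lambda$, such that
$$J^{-1}+|\mathcal A^H|_\infty\le(1-\lambda)2^{-h-4}.$$
This is possible because $|\mathcal A^{jh}|_\infty\le\lambda^j$. Take $T=JH+h$ and $R=\lceil\theta^{-1/h}\rceil$. Average Lemma 1 over $k$ with the weights defining $\langle\cdot\rangle_t$, whose sum is at most one. By (5) and the Cauchy–Schwarz inequality,
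$$
2^{h-1}b\le(1-\lambda)\theta/16+2^{h-1}\big(512\Lambda+46\sqrt{\Lambda/R}\big).
$$
If the last term exceeds $(1-\lambda)\theta/16$, then $\Lambda\ge c(\theta\wedge R\theta^2)\ge c\theta^{2-1/h}$. Otherwise (7) gives the same conclusion. Since $k_0$ is arbitrary,
$$
\max_k\mathbb E|D_{T,k}|\le\theta-c\theta^{2-1/h}.\tag{8}
$$
Put $\nu=1-1/h$ and $\theta_j=\max_k\mathbb E|D_{jT,k}|$. As long as these numbers are positive, (8) gives $\theta_{j+1}^{-\nu}\ge\theta_j^{-\nu}+c\nu$. Hence $u_t\le Ct^{-h/(h-1)}$.

*Geometric decay for $s<\infty$.* On the event $m_t(k,\sigma)\le1/R$, only coefficients with $|\alpha_{kl}|\le1/R$ contribute to $m_t(k,\sigma)$. Their total weight is at most $s/R$, so (4) gives $b\le s\theta/R$. Take $T=h$ and $R=\lceil2^{h+2}s/(1-\lambda)\rceil$. Then (7) gives
$$
\max_k\mathbb E|D_{h,k}|\le(1-cs^{1-h})\theta.\tag{9}
$$

Apply the polynomial bound up to time $\lceil t/2\rceil$ and iterate (9) over the remaining time. This proves the theorem. ∎

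### B.2 Proof of Theorem 2

We build a layered process in which each layer is a redundant encoding of the previous one. Disagreements between any two typical trajectories then persist, however the trajectories are coupled.

Put $r=h-1$. Let $\Delta\ge\Delta_0$ be an integer, where $\Delta_0=\Delta_0(h)$ is a sufficiently large integer. Define
$$
c_0=\frac{4^{-r}}{64},\quad T_0=\Big\lfloor\frac{c_0\Delta^r}{8h+8}\Big\rfloor,\quad
\theta_*=\Delta^{-h}c_0^{\lceil T/T_0\rceil},\quad\xi=\theta_*\Delta^{-2h},\quad N=\xi^{-3}.
$$
Note that $1/\xi$ is an integer. Let $S_0=1$ and $S_j=NS_{j-1}^{2\Delta}$.

**Step 1: the layers.** Each layer $V_t$, $0\le t\le T$, is a finite set with nested partitions of levels $0,\ldots,r$. Every level-$j$ class has $S_j$ elements. Let $\Pi_j$ denote averaging over level-$j$ classes, and let $\overline f$ denote the average of $f$ over its layer. For $V_0$, take a set of size $S_r$ with any such partitions.

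Suppose $V_t$ has been constructed.

- A *pair* is an element $(l,l')\in V_t^2$ whose entries lie in the same level-$r$ class.
- A *word* is a sequence $\omega=((l_i,l_i'))_{i\le\Delta}$ of pairs.
- For $1\le j\le r$, two words are *$j$-equivalent* if corresponding entries lie in the same level-$(j-1)$ class. Each $j$-equivalence class is a product of $2\Delta$ such classes.

Step 2 selects a list $\mathcal K_1,\ldots,\mathcal K_L$ of $r$-equivalence classes, with repetitions allowed. Set
$$
V_{t+1}=\{(i,\omega,i'):1\le i\le L,\ \omega\in\mathcal K_i,\ 1\le i'\le N\}.
$$
For $j\ge1$, two elements share a level-$j$ class if they have the same first entry and $j$-equivalent words. These classes have size $S_j$, as required. We regard functions of words as functions on $V_{t+1}$.

For $f$ on $V_t$, define
$$
Gf(\omega)=\frac1{2\Delta}\sum_{i}\big(f(l_i)-f(l_i')\big),\qquad
Mf(\omega)=\frac1{2\Delta}\sum_{i}\big(f(l_i)+f(l_i')\big).
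$$
The product structure gives
$$
\Pi_jG=G\Pi_{j-1},\qquad\Pi_jM=M\Pi_{j-1}\quad(1\le j\le r),\qquad G\Pi_r=0.\tag{10}
$$
Thus $G^r=\Pi_rG^r$, and hence $G^h=0$.

Write $\mathbb E_\omega$ for the average over all words. Under $\mathbb E_\omega$ the $\Delta$ pairs are i.i.d., and each pair is exchangeable with uniform marginals.

**Step 2: choice of the lists.** Consider any sequence $D_\tau\in\{0,\pm1\}^{V_\tau}$ and any starting time $t_1$. Put $\chi_{t_1}=|D_{t_1}|$, and for $t\ge t_1$ define
$$
\phi_t(\omega)=\frac1{2\Delta}\sum_i\big(\chi_t(l_i)+\chi_t(l_i')\big)\,\mathbb 1\{D_t(l_i)\ne D_t(l_i'),\ D_t=0\text{ on all other pairs of }\omega\},
$$
$$
\chi_{t+1}=|D_{t+1}|\,\Big(1\wedge\frac{\phi_t}{\Pi_1|D_{t+1}|}\Big).
$$
Here $\chi_{t+1}=0$ where the denominator vanishes. The weight $\chi_t$ satisfies $0\le\chi_t\le|D_t|$ and tracks the disagreement inherited from time $t_1$. Also put $\Gamma=\Delta^{2h}$ and define, on $V_{\tau+j}$,
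$$
F_{\tau,j}=\Gamma\wedge\Delta^{\Delta^j(M^j|D_\tau|)/2},\qquad0\le j\le r.
$$

The *test functions* on words over $V_t$ are
$$
|GD_t|,\qquad|G\Pi_{r-1}D_t|,\qquad(G\Pi_{r-1}D_t)^2,\qquad\phi_t,\qquad F_{t+1-j,j}/\Gamma,
$$
over all $D_0,\ldots,D_t$, all $t_1\le t$, and all $1\le j\le r\wedge(t+1)$. They take values in $[0,1]$ and depend only on layers already constructed. With $d_t=\sum_{\tau\le t}|V_\tau|\ge(t+1)N$, there are at most $(t+h+3)3^{d_t}$ of them.

Draw $L=d_t\xi^{-2}$ classes independently and uniformly. Since $2(t+h+3)3^{d_t}e^{-2d_t}<1$, Hoeffding's inequality shows that some list satisfies
$$
|\overline f-\mathbb E_\omega f|\le\xi\quad\text{for every test function }f.\tag{11}
$$
Fix such a list at each stage. The total size is $d=S_r(1+S_r\xi^{-2})^T$, and $\log S_r\le2(2\Delta)^{r-1}\log N$. Therefore
$$
\log d\le CT\Delta^{r-1}\log(1/\xi).\tag{12}
$$

**Step 3: the process.** Index the coordinates by the disjoint union of the layers. Let the block of $\mathcal A$ with rows in $V_{t+1}$ and columns in $V_t$ be $(1-\xi/2)G$, and let all other blocks vanish. Take independent fair innovations. Then $\mathcal A^h=0$, each row has at most $2\Delta$ nonzero entries, and $\beta_k\ge\xi/2$.

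Put $Y_t=2X_t-\mathbf 1$. Given the past, $Y_t$ has independent coordinates with mean $\mathcal AY_{t-1}$. This mean is constant on level-1 classes, which have size $N$. By Hoeffding's inequality, outside an event of probability $2de^{-1/(8\xi)}$,
$$
\big|\Pi_1(Y_t|_{V_t})-G(Y_{t-1}|_{V_{t-1}})\big|\le\xi,\qquad0\le t\le T.
$$
The second term is read as zero for $t=0$.

We have $T\le\Delta^r\log(1/\xi)$ and $1/\xi\ge\Delta^{3h}$. So (12) gives $\log d\le C\xi^{-2/3}\log^2(1/\xi)$. For $\Delta_0$ large, the exceptional probability is therefore at most $\Delta^{-h}/2$.

**Step 4: arbitrary couplings.** Let $(X,X')$ be any coupling of two copies of the stationary process, and put $D_t=(X_t-X_t')|_{V_t}$. With probability at least $1-\Delta^{-h}$,
$$
|\Pi_1D_0|\le\xi,\qquad|\Pi_1D_t-GD_{t-1}|\le\xi\quad(1\le t\le T).\tag{13}
$$
If (13) holds and $\overline{|D_0|}\ge\Delta^{-h}$, then $\lceil T/T_0\rceil$ applications of Lemma 3 give $\overline{|D_T|}\ge\theta_*$. Also $\mathbb P(\overline{|D_0|}\ge\Delta^{-h})\ge\mathbb E\overline{|D_0|}-\Delta^{-h}$. Consequently
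$$
\mathbb E\overline{|D_T|}\ge\theta_*\big(\mathbb E\overline{|D_0|}-2\Delta^{-h}\big),\qquad
\theta_*\ge c\Delta^{-h}e^{-CT/\Delta^r}.\tag{14}
$$

In any causal representation, $X^*$ is a copy of the process and $X_0^*$ is independent of $X_0$. The coordinates in $V_0$ are fair coins, so $X'=X^*$ gives $\mathbb E\overline{|D_0|}=1/2$. Hence $\kappa_T\ge\theta_*/4$.

Finally, take $s_0=2\Delta_0$ and
$$\Delta=\lfloor s/2\rfloor\wedge\big(\Delta_0\lceil T^{1/r}\rceil\big).$$
Then $\Delta^{-h}\ge cT^{-h/r}$ and $T/\Delta^r\le1+CT/s^r$, which proves the lower bound. When $s=\infty$, we have $\lceil T/T_0\rceil\le C$ and $\log(1/\xi)\le C\log(2T)$, so (12) gives the bound on $d$. ∎

### B.3 Proof of Corollary 1

Part 1 and the first claim of part 4 follow from Theorem 1 and $\delta_{t,q,k}\le u_t^{1/q}$.

By (2), $\|X_\cdot\|_{q,\rho}\ge\rho^{-T}\kappa_T^{1/q}$. Part 2 follows from Theorem 2 by letting $T\to\infty$. For part 3, use $h=2$, $s=\infty$ and $T=\lfloor c\log d/\log\log d\rfloor$, and add independent coordinates to reach dimension $d$.

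For the last claim, suppose that $\psi(t)=o(t^{-h/(q(h-1))})$ is a uniform bound on $\delta_{t,q,k}$. Then $\psi^q$ is summable, so we can choose $j_0$ with $\sum_{j>j_0}\psi(j)^q\le1/4$. Consider the process of B.2 with $s=\infty$. By (2), $\sum_{j\ge0}\delta_{j,1,k}\ge1/2$ for each $k\in V_0$. Hence for some $j\le j_0$, the average of $\delta_{j,1,k}$ over $V_0$ is at least $1/(4j_0+4)$. Apply (14) to the copy obtained by resampling $\varepsilon_{-j}$:
$$
\psi(T+j)^q\ge cT^{-h/(h-1)}\Big(\frac1{4j_0+4}-2\Delta^{-h}\Big).
$$
Since $\Delta\to\infty$ as $T\to\infty$, this contradicts the assumption on $\psi$. ∎

### B.4 Proof of Corollary 2

Fix $x_1,\ldots,x_{j-1}$, and couple the futures from two values of $x_j$ through the maps $\Phi_t$. This shows that the oscillation of $\mathbb E[F\mid X_1=x_1,\ldots,X_j=x_j]$ in $x_j$ is at most $v_j=\sum_{t\ge j}\gamma_tu_{t-j}$. Young's inequality and Theorem 1 give
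$$\sum_jv_j^2\le\Big(\sum_{t\ge0}u_t\Big)^2\sum_t\gamma_t^2\le C\sum_t\gamma_t^2.$$
The Azuma–Hoeffding inequality completes the proof. ∎

## Appendix C. Some useful lemmas

Lemmas 1 and 2 use the notation of A.1 and B.1. They correspond to the two kinds of cancellation in Remark 1. Lemma 3 uses the notation of B.2.

### C.1 Cancellation of diluted disagreements

**Lemma 1.** *Let $J,H,R\ge1$ be integers and let $t>JH$. Fix $k$, write $m^\pm=m_t(k,\pm)$, and put $\ell=\mathbb E(m^+\wedge m^-)$. Then*
$$
\sum_\pm\mathbb E\big[m^\pm\mathbb 1\{m^\pm\le1/R\}\big]\le2\big(J^{-1}+|\mathcal A^H|_\infty\big)\theta+512\,\ell+46\sqrt{\ell/R}.
$$

*Proof.* At time $t$, add $R$ replicas of each of the two sites $(k,\pm)$. Each replica is updated like the original, using its own uniform variable. Let $N^\pm$ count the replicas with value one. Given $\eta_{t-1}$, these counts are binomial with parameters $R$ and $m^\pm$. Hence
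$$
\mathbb E(N^+\wedge N^-)\le R\ell,\qquad
\mathbb P(N^\pm\ge1)\ge\tfrac R2\,\mathbb E\big[m^\pm\mathbb 1\{m^\pm\le1/R\}\big].\tag{15}
$$

*Ancestors.* The same joint law of $(\eta,N^+,N^-)$ can be realized with independent arrows. Site $z$ at time $\tau$ points to site $z'$ at time $\tau-1$ with probability $Q(z,z')$ and copies its value. A site with no arrow takes the value zero. The replicas are treated in the same way.

For $\tau<t$, let $Z_\tau^\pm$ be the set of sites at time $\tau$ reached from the replicas of $(k,\pm)$. It has at most $R$ elements and is independent of $\eta_0,\ldots,\eta_\tau$. Put $L_\tau^\pm=\sum_{z\in Z_\tau^\pm}\eta_\tau(z)$. Ancestral lines carrying the value one can merge but cannot end, so
$$
\mathbb 1\{N^\pm\ge1\}\le L_0^\pm\le L_1^\pm\le\cdots\le L_{t-1}^\pm\le N^\pm.
$$
By (4), $\mathbb E(N^++N^-)\le R\theta$. Therefore some $\tau\in\{0,H,\ldots,(J-1)H\}$ satisfies
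$$\sum_\pm\mathbb E(L^\pm_{\tau+H}-L^\pm_\tau)\le R\theta/J.$$

*Approximate symmetry.* Put $\mu^\pm=\mathbb E[L^\pm_\tau\mid\eta_\tau]$ and $\tilde\mu^\pm=\mathbb E[L^\pm_{\tau+H}\mid\eta_\tau]\ge\mu^\pm$. Let $\bar z$ be $z$ with its sign reversed. Since $Q(\bar z,\bar z')=Q(z,z')$,
$$
\tilde\mu^+-\tilde\mu^-=\sum_z\mathbb P(z\in Z^+_{\tau+H})\big\{(Q^H\eta_\tau)(z)-(Q^H\eta_\tau)(\bar z)\big\}.
$$
By (4), its expected absolute value is at most $R|\mathcal A^H|_\infty\theta$. With $\mu=\mu^+\wedge\mu^-$, it follows that
$$
\sum_\pm\mathbb P(N^\pm\ge1)\le2\mathbb E\mu+\mathbb E|\mu^+-\mu^-|\le2\mathbb E\mu+R\big(J^{-1}+|\mathcal A^H|_\infty\big)\theta.\tag{16}
$$

*Negative correlation.* For $z\ne z'$, the events $\{z\in Z_\tau^+\}$ and $\{z'\in Z_\tau^+\}$ have nonpositive covariance. To see this, assign at time $\tau$ the value $1$ to $z$, the value $-1$ to $z'$, and $0$ to all other sites. Propagate these values along the arrows. The conditional law of each new value is stochastically nondecreasing in the previous configuration. Quantile transforms therefore realize this process as a nondecreasing function of independent uniforms. The first event says that some replica of $(k,+)$ has value $1$, so it is increasing. The second says that some replica has value $-1$, so it is decreasing. Harris's inequality gives the claim, and the same argument applies to $Z_\tau^-$.

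*Conclusion.* It follows that $\mathrm{Var}(L_\tau^\pm\mid\eta_\tau)\le\mu^\pm$. The counts are integers, so the Paley–Zygmund inequality gives
$$
\mathbb P\big(N^\pm\ge(1\vee\mu)/2\mid\eta_\tau\big)\ge\frac{\mu^\pm}{4(1+\mu^\pm)}\ge\frac{1\wedge\mu}8.
$$
In the original realization by uniforms, both events are decreasing. Harris's inequality therefore gives
$$\mathbb E[N^+\wedge N^-\mid\eta_\tau]\ge(\mu\wedge\mu^2)/128.$$
Splitting according to whether $\mu\ge1$ and using (15), we get $\mathbb E\mu\le128R\ell+\sqrt{128R\ell}$. Substitute this into (16) and use the second part of (15). ∎

### C.2 Cancellation of concentrated disagreements

**Lemma 2.** *Under A1, for every $T\ge h$ and $R\ge1$,*
$$
\Lambda\ge\frac1{(2R)^{h-1}\theta}\Big(\frac{w-\lambda\theta}2-2^{h-1}b\Big)_+^2.
$$

*Proof.* Start from $\tilde\eta_{T-h}=\eta_{T-h}$, and for $t>T-h$ define
$$
\tilde m_t=Q\tilde\eta_{t-1},\qquad\tilde\eta_t=\eta_t\,\mathbb 1\{\tilde m_t\ge1/(2R)\}.
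$$
These are nondecreasing functions of $\eta$. They satisfy $\tilde\eta_t\le\eta_t$ and $\tilde\eta_t\le2R\,Q\tilde\eta_{t-1}$. Writing $\tilde m^\pm=\tilde m_T(k_0,\pm)$, we obtain
$$
\tilde m^\pm\le(2R)^{h-1}W^\pm.\tag{17}
$$

Let $y_t=\sum_\pm\langle\eta_t^\pm-\tilde\eta_t^\pm\rangle_t$ be the mass removed. If $m_t(z)>1/R$ and $\tilde m_t(z)<1/(2R)$, then $m_t(z)\le2(m_t(z)-\tilde m_t(z))$. So for $T-h<t<T$,
$$
y_t=\sum_\pm\big\langle m_t^\pm\mathbb 1\{\tilde m_t^\pm<1/(2R)\}\big\rangle_t\le b+2y_{t-1}.
$$
Since $y_{T-h}=0$, this gives $y_{T-1}\le2^{h-1}b$.

Put $\tilde W^\pm=\mathbb E[\tilde m^\pm\mid\eta_{T-h}]\le W^\pm$. Then $\sum_\pm\mathbb E(W^\pm-\tilde W^\pm)=y_{T-1}$, and (6) yields
$$\mathbb E(\tilde W^+\wedge\tilde W^-)\ge(w-\lambda\theta)/2-2^{h-1}b.$$
Now use (5) with (17), then Harris's inequality given $\eta_{T-h}$, and then the Cauchy–Schwarz inequality. With $0/0=0$,
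$$
(2R)^{h-1}\Lambda\ge\mathbb E\frac{\tilde m^+\tilde m^-}{W^++W^-}\ge\mathbb E\frac{\tilde W^+\tilde W^-}{W^++W^-}\ge\frac{\{\mathbb E(\tilde W^+\wedge\tilde W^-)\}^2}{\theta}.\qquad∎
$$

### C.3 Persistence of disagreements

**Lemma 3.** *Let $D_t\in\{0,\pm1\}^{V_t}$ be any sequence satisfying (13). Let $\theta_*\le\theta\le\Delta^{-h}$ and $0\le\tau\le\tau'\le T\wedge(\tau+T_0)$. If $\overline{|D_\tau|}\ge\theta$, then $\overline{|D_{\tau'}|}\ge c_0\theta$.*

*Proof.* Throughout, $\xi\le\theta\Delta^{-2h}$, $\Delta\theta\le\Delta^{-r}$, and $\Delta$ is large. Let $t_0$ be the last time in $[\tau,\tau']$ with $\overline{|D_{t_0}|}\ge\theta$. We may assume $t_0<\tau'$. Put $t_1=t_0+1$, so that $\overline{|D_t|}<\theta$ on $[t_1,\tau']$. Define $\chi_t$ and $\phi_t$ with this starting time.

Let $a_t(l)$ be the fraction of elements $l'$ in the level-$r$ class of $l$ with $D_t(l')=D_t(l)$.

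**Step 1: most classes have balanced signs.** Let $|f|\le1$. Under $\mathbb E_\omega$, condition on the absolute values of the $\Delta$ summands of $Gf$. Then $Gf$ is a Rademacher sum with some variance $v\le1/\Delta$. Its fourth moment is at most $3v^2$, so by Hölder's inequality its first absolute moment is at least $\sqrt{v/3}$. Therefore
$$\mathbb E_\omega(Gf)^2\le\sqrt{3/\Delta}\ \mathbb E_\omega|Gf|.$$
For $t\ge1$, take $f=\Pi_{r-1}D_{t-1}$. By (10) and (13), $|\Pi_rD_t-Gf|\le\xi$. Using (11), we find
$$\overline{(\Pi_rD_t)^2}\le\sqrt{3/\Delta}\ \overline{|D_t|}+5\xi.$$
This also holds for $t=0$, by (13).

On a class where $|\Pi_rD_t|\le1/2$, each of the values $\pm1$ has frequency at most $3/4$. Chebyshev's inequality bounds the density of the other classes. So whenever $0\le\chi\le|D_t|$,
$$
\overline{\chi a_t}\le\tfrac34\overline\chi+7\Delta^{-1/2}\,\overline{|D_t|}+20\xi.\tag{18}
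$$

**Step 2: the density at time $t_1$.** For a uniform word, put $\zeta_i=(D_{t_0}(l_i)-D_{t_0}(l_i'))/2$. These variables are i.i.d. and symmetric. By (18) with $\chi=|D_{t_0}|$, each is nonzero with probability at least $\theta/8$.

Delete terms independently so that each is retained and nonzero with probability exactly $\theta/8$. By Jensen's inequality, this does not increase $\mathbb E_\omega|\sum_i\zeta_i|$. Considering the event that exactly one nonzero term remains gives
$$
\mathbb E_\omega|GD_{t_0}|\ge\frac\theta{16}\Big(1-\frac{\Delta\theta}8\Big)\ge\frac\theta{20}.
$$
By (11) and (13),
$$\overline{\chi_{t_1}}=\overline{|D_{t_1}|}\ge\theta/20-2\xi\ge\theta/32.$$

**Step 3: the loss in one step.** Let $t_1\le t<\tau'$. At most one pair contributes to $\phi_t(\omega)$. Distinct $x,x'\in\{0,\pm1\}$ satisfy $|x-x'|=|x|+|x'|$. Hence $\phi_t\le|GD_t|$, and clearly $\phi_t\le M\chi_t$. Since $\Pi_1\chi_{t+1}=\phi_t\wedge\Pi_1|D_{t+1}|$, (13) gives
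$$
\phi_t-\xi\le\Pi_1\chi_{t+1}\le M\chi_t.\tag{19}
$$
Independence of the pairs gives $\mathbb E_\omega\phi_t\ge\overline{\chi_t(1-a_t)}\,(1-2\Delta\theta)$. Together with (11) and (19), this yields
$$
\overline{\chi_{t+1}}\ge\overline{\chi_t}-\overline{\chi_ta_t}-3\theta\Delta^{-r}.\tag{20}
$$
In particular, by (18),
$$
\overline{\chi_{t+1}}\ge\tfrac14\overline{\chi_t}-8\theta\Delta^{-1/2}.\tag{21}
$$

**Step 4: after $r$ steps the loss is small.** Let $t_1+r\le t<\tau'$. Iterating (19) with (10) gives
$$\Pi_r\chi_t\le M^r|D_{t-r}|.$$
We bound the right side outside a small set. Write $F_j=F_{t-r,j}$ and $f_j=\overline{F_j}-1$. Then $f_0\le\sqrt\Delta\,\theta$. Since $F_j\ge1$,
$$F_{j+1}(\omega)\le\prod_i\big(F_j(l_i)\vee F_j(l_i')\big).$$
The factors are independent, with mean at most $1+2f_j$. By (11), as long as $2\Delta f_j\le1$,
$$
f_{j+1}\le(1+2f_j)^\Delta-1+\Gamma\xi\le4\Delta f_j+\theta.
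$$
Induction gives $f_j\le(5\Delta)^j\sqrt\Delta\,\theta$ for $j\le r$. The side condition holds throughout because $5^r\le\sqrt\Delta$ and $\theta\le\Delta^{-h}$. In particular, $f_r\le\Delta^h\theta$.

Wherever $M^r|D_{t-r}|\ge4h\Delta^{-r}$, we have $F_r=\Gamma$. That set therefore has density at most $f_r/(\Gamma-1)\le2\theta\Delta^{-h}$. On the support of $\chi_t$ we have $a_t\le\Pi_r|D_t|$. It follows that
$$
\overline{\chi_ta_t}\le\overline{(\Pi_r\chi_t)\,|D_t|}\le4h\theta\Delta^{-r}+2\theta\Delta^{-h}.
$$
By (20),
$$
\overline{\chi_{t+1}}\ge\overline{\chi_t}-(4h+4)\theta\Delta^{-r}.\tag{22}
$$

**Step 5: conclusion.** Start from Step 2. Use (21) for at most the first $r$ steps after $t_1$, and (22) for the remaining steps, of which there are at most $T_0$. This gives
$$
\overline{|D_{\tau'}|}\ge\overline{\chi_{\tau'}}\ge\theta\Big(\frac{4^{-r}}{32}-8r\Delta^{-1/2}-(4h+4)T_0\Delta^{-r}\Big)\ge c_0\theta.\qquad∎
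$$
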